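# Tempering Likelihood Estimates: A Short Consistency Proof for Inside-Out SMC²

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the target distribution of Inside-Out SMC² (Iqbal et al., 2024a) converges to the exact one as the number of inner particles grows. The two distributions are reweightings of the same particle system, by a likelihood ratio $R$ and by its power $R^{1-\eta}$. On Euclidean state spaces, consistency then follows from an elementary law of large numbers for $R$ and the fact that $R^{1-\eta}$ lies between $1$ and $R$. The proof cites no convergence theorem for particle filters, drops both boundedness assumptions of the original result, and gives convergence in total variation.

## 1. Introduction

Bayesian experimental design (Lindley, 1956) selects the inputs of an experiment so that its outcome is informative about an unknown parameter $\theta$. A running dynamical system leaves little time to optimize between experiments, so it pays to learn a design policy in advance (Foster et al., 2021).

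Iqbal et al. (2024a) learn such a policy from samples of a distribution $\Gamma_t$ that favors informative trajectories, to a degree set by a tempering parameter $\eta>0$. Both the transitions and the potentials of $\Gamma_t$ involve the running posterior of $\theta$. Their algorithm, *Inside-Out SMC²*, replaces this posterior with $M$ particles and therefore targets a different distribution, $\tilde\Gamma_t^M$. Their main theoretical guarantee, Proposition 2 of that paper, states that expectations of bounded functions under $\tilde\Gamma_t^M$ converge to those under $\Gamma_t$.

The difficulty is that the potentials are unbounded, nonlinear functions of the particle approximation. The original proof is an induction on the nested target. At each time step it passes to the limit in the predictive density, the potential, and a normalizing integral, and then appeals to a convergence theorem for particle filters. It assumes a bound on the likelihood and an integrable envelope for the transitions.

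In this work, we multiply the time steps together before taking any limit. All the nonlinearity then sits in one scalar, the ratio $R$ of the estimated to the exact marginal likelihood. The error is at most $2\,\mathbb E|R^{1-\eta}-R|$, and the identity $\mathbb E[R]=1$ replaces the domination assumptions. For Euclidean states, Appendices A and B.1 contain the entire proof.

## 2. Problem Statement

Let $\mu_0$ be the prior of $\theta$, and let $f(x'\mid x,\xi,\theta)$ be a transition density with respect to a $\sigma$-finite measure $\mathrm dx$ on the state space $\mathcal X$. Designs are drawn from a fixed policy $\pi(\mathrm d\xi_s\mid z_{0:s})$, where $z_{0:s}=(x_{0:s},\xi_{0:s-1})$. All functions and kernels are jointly measurable, and $\mu(h)$ denotes $\int h\,\mathrm d\mu$. Of the technical conditions of Iqbal et al. (2024a), we keep only positivity.

**Assumption 1.** The density $f$ takes values in $(0,\infty)$.

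Their analysis is set in models with *additive, constant noise*. This means that $\mathcal X$ is an abelian group such as $\mathbb R^d$, the measure $\mathrm dx$ is translation invariant, and
$$f(x'\mid x,\xi,\theta)=q\big(x'-F(x,\xi,\theta)\big)$$
for a fixed density $q$. We use this structure only when $\eta>1$.

### 2.1. The Exact Target

For a trajectory $z=z_{0:t}$, write $f_s(\theta)=f(x_s\mid x_{s-1},\xi_{s-1},\theta)$ and let $\mu_s$ be the posterior of $\theta$ given $z_{0:s}$. The predictive densities, the marginal likelihood, and Bayes' rule read
$$\ell_s=\mu_{s-1}(f_s),\qquad L_t=\prod_{s=1}^t\ell_s,\qquad \mu_s(h)=\frac{\mu_{s-1}(f_sh)}{\ell_s}.$$
The law of $z$ under the model is $L_t\,\nu_t$, where
$$\nu_t(\mathrm dz)=p(\mathrm dx_0)\prod_{s=1}^t\pi(\mathrm d\xi_{s-1}\mid z_{0:s-1})\,\mathrm dx_s .$$
In particular, $L_1,\dots,L_t$ are finite outside a $\nu_t$-null set, which we discard.

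The exact target tilts this law by the potentials $\ell_s^{-\eta}$ and attaches a posterior draw of $\theta$. For a bounded function $\psi(z,\theta)$, with $\psi_z=\psi(z,\cdot)$,
$$\Gamma_t(\psi)=\frac1{Z_t}\int L_t^{1-\eta}\,\mu_t(\psi_z)\,\nu_t(\mathrm dz).\tag{1}$$

### 2.2. The Particle Target

The inner filter is iterated batch importance sampling (Chopin, 2002), with multinomial resampling at every step as in the original analysis. Write $\mu_s^M=\frac1M\sum_{m}\delta_{\theta_s^m}$. Along a fixed trajectory $z$, the filter starts from $M$ independent draws from $\mu_0$. At step $s$, it resamples with weights proportional to $f_s$. It then moves each particle with a Markov kernel $Q_s$ that depends on $z_{0:s}$ and leaves $\mu_s$ invariant. Given the earlier generations, the particles $\theta_s^{1:M}$ are therefore independent, with common law
$$h\mapsto\frac{\mu_{s-1}^M(f_s\,Q_sh)}{\ell_s^M},\qquad\text{where}\quad \ell_s^M=\mu_{s-1}^M(f_s).\tag{2}$$
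We write $\mathbb E_z$ for expectation over this filter and set $L_t^M=\prod_{s=1}^t\ell_s^M$.

The outer filter draws a design from $\pi$, draws $x_s$ from the density $\ell_s^M$, and assigns the weight $(\ell_s^M)^{-\eta}$. Its target is the normalized product of these factors and the transitions (2); see Iqbal et al. (2024a, Section 4.3). Under that target, the expected empirical distribution of $(z,\theta_t)$ is
$$\tilde\Gamma_t^M(\psi)=\frac1{Z_t^M}\int\mathbb E_z\Big[(L_t^M)^{1-\eta}\,\mu_t^M(\psi_z)\Big]\,\nu_t(\mathrm dz).\tag{3}$$

The constants $Z_t$ and $Z_t^M$ are the integrals in (1) and (3) with $\psi=1$. Both are positive, and we say that a target *exists* when its constant is finite. The problem is to show that (3) converges to (1).

## 3. Inside-Out SMC² as Likelihood Tempering

### 3.1. The Unnormalized Inner Filter

The normalization in (2) cancels if we work with the measures
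$$\gamma_t=L_t\,\mu_t,\qquad \gamma_t^M=L_t^M\mu_t^M .$$
We need one classical fact about them, which involves neither $\eta$ nor the outer filter.

**Proposition 1.** *Fix a trajectory $z$. For every $\mu_t$-integrable function $h$,*
$$\mathbb E_z\big[\gamma_t^M(h)\big]=\gamma_t(h)\qquad\text{and}\qquad\lim_{M\to\infty}\mathbb E_z\big|\gamma_t^M(h)-\gamma_t(h)\big|=0 .$$

Appendix A proves this from scratch.

### 3.2. Convergence of the Target Distribution

Draw $z$ from the *exact* target $\Gamma_t$, run the inner filter along $z$, and let $\mathbb E$ denote the resulting expectation. Put
$$R=L_t^M/L_t,\qquad H=\mu_t^M(\psi_z).$$
Proposition 1 gives $\mathbb E_z[RH]=\mu_t(\psi_z)$. Since also $(L_t^M)^{1-\eta}=L_t^{1-\eta}R^{1-\eta}$, equations (1) and (3) become
$$\Gamma_t(\psi)=\mathbb E[R\,H],\qquad \frac{Z_t^M}{Z_t}\,\tilde\Gamma_t^M(\psi)=\mathbb E\big[R^{1-\eta}H\big].\tag{4}$$
Up to normalization, the two targets differ only in the exponent of $R$. This leads to the main result.

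**Proposition 2 (Consistency).** *Let $\eta>0$ and $t\ge0$. Suppose that Assumption 1 holds, that the noise is additive and constant, and that the targets $\Gamma_t$ and $\tilde\Gamma_t^M$, $M\ge1$, exist. Then $Z_t^M\to Z_t$ and*
$$\lim_{M\to\infty}\ \sup_{|\psi|\le1}\big|\tilde\Gamma_t^M(\psi)-\Gamma_t(\psi)\big|=0 .$$
*If $\eta\le1$, then Assumption 1 and the existence of $\Gamma_t$ suffice, whatever the form of the noise.*

Appendix B contains the proof. The result includes Proposition 2 of Iqbal et al. (2024a), which asserts the limit for each bounded $\psi$ separately and presupposes that the targets are probability distributions. Their limit is stated almost surely. The particles are integrated out in (3), so the sequence is deterministic and that qualifier holds automatically.

### 3.3. The Range of the Tempering Parameter

If $\eta\ge1$, then $1\le L_t+L_t^{1-\eta}$. Integrating against $\nu_t$ gives
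$$\operatorname{vol}(\mathcal X)^t\le1+Z_t,\qquad \operatorname{vol}(\mathcal X)=\int_{\mathcal X}\mathrm dx.\tag{5}$$
Hence, on $\mathbb R^d$ and for $t\ge1$, the exact target can exist only when $\eta<1$, and the case $\eta\le1$ of Proposition 2 is the whole result.

Larger values of $\eta$ are meaningful only on spaces of finite volume, such as a torus. Appendix B.2 covers them with an additional convexity estimate. The restriction to additive noise cannot be dropped there: Appendix C gives a non-additive model with $\eta=2$ in which all targets exist and consistency fails.

## 4. Related Work

The only earlier proof of the consistency result that we know is in Appendix B of Iqbal et al. (2024a). It assumes that each $f_s$ is bounded in $\theta$ and that the transitions have an integrable envelope, and it relies on Proposition 11.4 of Chopin and Papaspiliopoulos (2020). It applies dominated convergence to one-step integrals of $(\ell_s^M)^{1-\eta}$. That step is delicate, because a power of an integrable envelope need not be integrable. In our argument, the function to be integrated over trajectories is bounded by $2$.

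Iqbal et al. (2024b) prove an analogous statement for a variant with jittering kernels, by adapting results of Crisan and Míguez (2018). Those kernels do not preserve the posterior, and we do not treat them.

Our ingredients are known. The unbiasedness of $\gamma_t^M$ and the conditioning argument behind it are standard (Del Moral, 2004). Truncation is the usual way to extend a law of large numbers to integrable functions; see Douc and Moulines (2008) for particle methods. The first identity in (4) is the pseudo-marginal identity (Andrieu and Roberts, 2009), which underlies particle MCMC (Andrieu et al., 2010) and SMC² (Chopin et al., 2013). Fractional powers of unbiased likelihood estimates define the intermediate targets of Tran et al. (2014) and Duan and Fulop (2015). Huggins and Roy (2019) bound the total variation error of the expected empirical distribution of a single particle filter.

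Our contribution is to recognize the Inside-Out target as a tempered pseudo-marginal target, with the trajectory in the role usually played by the parameter, and to derive consistency from that representation.

## 5. Discussion and Limitations

We have reduced the consistency of Inside-Out SMC² to the convergence of the likelihood estimate of its inner filter. Since $Z_t^M\to Z_t$, the risk-sensitive objective $\eta^{-1}\log Z_t^M$ also converges for each fixed policy.

*Scope.* Like the original proposition, ours concerns the potentials $\ell_s^{-\eta}$, resampling at every step, and kernels $Q_s$ that are not tuned on the particles. It describes the target of the outer filter and does not address the Monte Carlo error of that filter.

*Mixing and rates.* The kernels need only be invariant, so even the identity kernel is allowed. We claim no rate in $M$ and no uniformity in $t$.

## References

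Andrieu, C., Doucet, A., and Holenstein, R. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society: Series B*, 72(3):269–342, 2010.

Andrieu, C. and Roberts, G. O. The pseudo-marginal approach for efficient Monte Carlo computations. *The Annals of Statistics*, 37(2):697–725, 2009.

Chopin, N. A sequential particle filter method for static models. *Biometrika*, 89(3):539–551, 2002.

Chopin, N., Jacob, P. E., and Papaspiliopoulos, O. SMC²: An efficient algorithm for sequential analysis of state space models. *Journal of the Royal Statistical Society: Series B*, 75(3):397–426, 2013.

Chopin, N. and Papaspiliopoulos, O. *An Introduction to Sequential Monte Carlo*. Springer, 2020.

Crisan, D. and Míguez, J. Nested particle filters for online parameter estimation in discrete-time state-space Markov models. *Bernoulli*, 24(4A):3039–3086, 2018.

Del Moral, P. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

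Douc, R. and Moulines, E. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *The Annals of Statistics*, 36(5):2344–2376, 2008.

Duan, J.-C. and Fulop, A. Density-tempered marginalized sequential Monte Carlo samplers. *Journal of Business & Economic Statistics*, 33(2):192–202, 2015.

Foster, A., Ivanova, D. R., Malik, I., and Rainforth, T. Deep adaptive design: Amortizing sequential Bayesian experimental design. In *International Conference on Machine Learning*, 2021.

Huggins, J. H. and Roy, D. M. Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli*, 25(1):584–622, 2019.

Iqbal, S., Corenflos, A., Särkkä, S., and Abdulsamad, H. Nesting particle filters for experimental design in dynamical systems. In *International Conference on Machine Learning*, PMLR 235:21047–21068, 2024a. arXiv:2402.07868.

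Iqbal, S., Abdulsamad, H., Pérez-Vieites, S., Särkkä, S., and Corenflos, A. Recursive nested filtering for efficient amortized Bayesian experimental design. arXiv:2409.05354, 2024b.

Lindley, D. V. On a measure of the information provided by an experiment. *The Annals of Mathematical Statistics*, 27(4):986–1005, 1956.

Shen, W. and Huan, X. Bayesian sequential optimal experimental design for nonlinear models using policy gradient reinforcement learning. arXiv:2110.15335, 2021.

Tran, M.-N., Strickland, C., Pitt, M. K., and Kohn, R. Annealed important sampling for models with latent variables. arXiv:1402.6035, 2014.

## A. Proof of Proposition 1

*Proof.* By linearity, we may take $h\ge0$. For $t=0$, the particles are independent draws from $\mu_0$, and the claim is the $L^1$ law of large numbers.

Let $t\ge1$, assume the claim at time $t-1$, and let $\mathcal F$ be generated by the particles of generations $0,\dots,t-1$. The factor $L_t^M$ is $\mathcal F$-measurable, so (2) gives
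$$\mathbb E_z\big[\gamma_t^M(h)\mid\mathcal F\big]=\gamma_{t-1}^M(f_t\,Q_th).\tag{6}$$
By Bayes' rule and invariance,
$$\gamma_{t-1}(f_t\,Q_th)=\gamma_t(Q_th)=\gamma_t(h)<\infty .$$
The induction hypothesis therefore shows that (6) has mean $\gamma_t(h)$ and converges to it in $L^1$. This proves the first claim, and in particular $\mathbb E_z[L_t^M]=L_t$.

It remains to bound $D(h)=\gamma_t^M(h)-\mathbb E_z[\gamma_t^M(h)\mid\mathcal F]$. Split $h=\min(h,K)+(h-K)_+$. Given $\mathcal F$, the variable $D(\min(h,K))$ is $L_t^M$ times a centered average of $M$ independent variables with values in $[0,K]$. Its conditional standard deviation is thus at most $L_t^MK/\sqrt M$. Applying the first claim to the other part, we obtain
$$\mathbb E_z|D(h)|\le\frac{K L_t}{\sqrt M}+2\,\gamma_t\big((h-K)_+\big).$$
Let $M\to\infty$ and then $K\to\infty$. ∎

## B. Proof of Proposition 2

### B.1. The Main Argument

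*Proof.* Let $c=Z_t^M/Z_t$. Taking $\psi=1$ in (4) gives $\mathbb E[R]=1$ and $c=\mathbb E[R^{1-\eta}]$. If $\eta\le1$, then $c\le1$ by Jensen's inequality, so $\tilde\Gamma_t^M$ exists whenever $\Gamma_t$ does.

By (4),
$$\tilde\Gamma_t^M(\psi)-\Gamma_t(\psi)=\mathbb E\big[(R^{1-\eta}-R)H\big]-(c-1)\,\tilde\Gamma_t^M(\psi),$$
and $c-1=\mathbb E[R^{1-\eta}-R]$. Since $|\psi|\le1$ implies $|H|\le1$, it follows that
$$|c-1|\le\mathbb E\big|R^{1-\eta}-R\big|,\qquad \sup_{|\psi|\le1}\big|\tilde\Gamma_t^M(\psi)-\Gamma_t(\psi)\big|\le2\,\mathbb E\big|R^{1-\eta}-R\big|.\tag{7}$$

Proposition 1 with $h=1$ shows that $\mathbb E_z|R-1|$ is at most $2$ and tends to $0$ for each $z$. By bounded convergence,
$$\mathbb E|R-1|\to0.\tag{8}$$
If $\eta\le1$, then $R^{1-\eta}$ lies between $1$ and $R$, so $|R^{1-\eta}-R|\le|R-1|$. Thus (7) and (8) prove the result for $\eta\le1$. If $t=0$, then $R=1$, and (7) proves it for every $\eta$. ∎

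### B.2. State Spaces of Finite Volume

The remaining case is $\eta>1$ and $t\ge1$. By (5), it arises only when $\nu_t$ is a finite measure.

*Proof.* By convexity, $R^{1-\eta}\ge1+(1-\eta)(R-1)$, and hence $R-R^{1-\eta}\le\eta(R-1)$. Therefore
$$\mathbb E\big|R^{1-\eta}-R\big|=c-1+2\,\mathbb E\big[(R-R^{1-\eta})_+\big]\le c-1+2\eta\,\mathbb E|R-1| .$$
By (7) and (8), it suffices to show that $\limsup_M Z_t^M\le Z_t$.

Put $u_s=(\ell_s^M)^{1-\eta}$. As a function of $x_s$, the density $\ell_s^M$ is an average of translates of $q$. For $K\ge0$, the map $y\mapsto(y^{1-\eta}-K)_+$ is convex. So, whatever the earlier states, designs, and particles,
$$\int(u_s-K)_+\,\mathrm dx_s\le\delta(K):=\int(q^{1-\eta}-K)_+\,\mathrm dx,\tag{9}$$
with equality when $M=1$.

Step $s$ of the inner filter depends on $z$ only through $z_{0:s}$, so we may integrate out states, designs, and particles in reverse order of time. For $M=1$, this gives $Z_t^1=\delta(0)^t$. Hence $\delta(0)<\infty$, and $\delta(K)\to0$ as $K\to\infty$.

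Replacing the factors $u_s$ by $\min(u_s,K)$ one at a time shows that
$$(L_t^M)^{1-\eta}=\prod_{s=1}^tu_s\le\min\big\{(L_t^M)^{1-\eta},K^t\big\}+\sum_{s=1}^t(u_s-K)_+\prod_{r\ne s}u_r .$$
We integrate, applying (9) to the last sum in reverse order of time, and obtain
$$Z_t^M\le\int\mathbb E_z\Big[\min\big\{(L_t^M)^{1-\eta},K^t\big\}\Big]\nu_t(\mathrm dz)+t\,\delta(0)^{t-1}\delta(K).$$
By Proposition 1, $L_t^M\to L_t>0$ in probability for each $z$. By bounded convergence, the integral tends to $\int\min\{L_t^{1-\eta},K^t\}\,\mathrm d\nu_t\le Z_t$. Letting $K\to\infty$ completes the proof. ∎

## C. A Counterexample with Non-Additive Noise

This appendix is not used in the proof. It shows that, for $\eta>1$, the two technical assumptions of Iqbal et al. (2024a) cannot replace additivity of the noise.

*The model.* Let $\eta=2$, $t=2$, and $\mathcal X=\{0,1\}$ with counting measure, and fix $x_0=0$. The prior is uniform on $[0,1]$, and the designs lie in $\{\pm4^k:k\ge1\}$. For $\xi>0$, let $B_\xi=[0,1/\xi]$ and let $B_{-\xi}$ be its complement. Set
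$$f(1\mid x,\xi,\theta)=\begin{cases}1/2,&\theta\in B_\xi,\\ \xi^{-2},&\theta\notin B_\xi.\end{cases}$$
The policy draws $\xi_0$ with probability proportional to $|\xi_0|^{-5/2}$, so $n=|\xi_0|$ has a finite second moment. It then picks each $\xi_1\ne-\xi_0$ with probability $|\xi_1|^{-3}$, and picks $\xi_1=-\xi_0$ with the remaining probability, which exceeds $1/2$. The kernel $Q_s$ redraws from $\mu_s$ with probability $n^{-2}$ and otherwise stays put.

These kernels are ergodic. We have $0<f<1$, and the policy is a positive, summable envelope for the transitions. Both technical assumptions therefore hold.

*The targets exist.* Let $S=\{\xi_1=-\xi_0,\ x_1=x_2=1\}$. Outside $S$, both $1/L_2$ and $1/L_2^M$ are at most $n^2\xi_1^2$ if $\xi_1\ne-\xi_0$, and at most $2n^2$ otherwise. The unnormalized mass outside $S$ is thus bounded uniformly in $M$.

On $S$, the product $f_1f_2$ is constant and $1/L_2=2n^2$. Suppose that no particle is redrawn at step 1. If some initial particle lies in $B_{\xi_0}$, then $\ell_1^M\ge1/(2M)$ and $\ell_2^M\ge n^{-2}$. If none does, then $L_2^M=L_2$. In both cases $1/L_2^M\le2Mn^2$. A redraw has probability at most $Mn^{-2}$, and $1/L_2^M\le n^4$ always holds. Hence $\mathbb E_z[1/L_2^M]\le3Mn^2$, and all normalizing constants are finite.

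*Consistency fails.* Take $M=4^k$ and the trajectory in $S$ with $\xi_0=M$. Consider the following events in turn.

- Exactly one initial particle lies in $B_M$. This has probability $(1-1/M)^{M-1}\ge e^{-1}$.
- Every particle selects it as ancestor. This has conditional probability at least $(1+2/M)^{-M}\ge e^{-2}$.
- No particle is redrawn at step 1. This has conditional probability at least $1/2$.

On their intersection, $\ell_1^M\le M^{-1}$ and $\ell_2^M=M^{-2}$, so $\mathbb E_z[1/L_2^M]\ge e^{-3}M^3/2$. The trajectory has $\nu_2$-mass of order $M^{-5/2}$, so $Z_2^M\to\infty$ along $M=4^k$. Consequently $\tilde\Gamma_2^M(S)\to1$ along this sequence, whereas $\Gamma_2(S)<1$.

## D. The Factorization of the Information Gain

For completeness, the product form also gives the other proposition of Iqbal et al. (2024a), their Proposition 1. The argument is the known equivalence of terminal and incremental information gain (Foster et al., 2021; Shen and Huan, 2021).

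Let $\mathbb E_p$ denote expectation under the joint law of $(z_{0:T},\theta)$ in the model, and take the entropies involved to be finite. Bayes' rule gives $\mathrm d\mu_T/\mathrm d\mu_0=\prod_{t=1}^Tf_t/\ell_t$. The expected information gain is therefore
$$\mathbb E_p\Big[\log\frac{\mathrm d\mu_T}{\mathrm d\mu_0}(\theta)\Big]=\sum_{t=1}^T\mathbb E_p\big[\log f_t(\theta)-\log\ell_t\big]=\mathbb E_p\Big[\sum_{t=1}^T\big(\mu_t(\log f_t)-\log\ell_t\big)\Big],$$
where the last step conditions the $t$-th term on $z_{0:t}$. The terms $\mu_t(\log f_t)$ and $-\log\ell_t$ are their stage rewards $\alpha_t$ and $\beta_t$. With additive, constant noise, $\mathbb E_p[\log f_t(\theta)]=\int q\log q\,\mathrm dx$ does not depend on the policy, so only the terms $\beta_t$ matter for optimization.
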